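# The Cost of an Unknown Mean and the Limits of Pilot Bandwidth Selection in Gaussian Log-Variance Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference on a variance function is usually based on residuals from a pilot fit of the mean. We ask how close, in total variation, the joint law of any randomized residuals can be to that of the true errors. This Le Cam deficiency bounds the effect of the unknown mean on all tests, bands and SiZer maps at once. For normal errors, a regular fixed or random design in dimension $d$, an $\alpha$-Hölder mean and a $\beta$-Hölder log-variance, we determine its exact order for all known $\alpha,\beta>0$. There are three regimes, and no logarithmic factors. When $\alpha\le 3\beta/2$, one undersmoothing pilot bandwidth attains the order. Otherwise we attain it by a multiscale correction. When $\alpha<3\beta/2$ and the deficiency tends to zero, we also locate the boundary for gains from a data-driven pilot. If $4\alpha\beta>d(\beta+d)$, every rule that improves the order at the zero mean has a suboptimal worst-case order. If $4\alpha\beta<d(\beta+d)$, a data-driven pilot gains a power of $n$ at smoother means while keeping the optimal worst-case order.

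**Key words:** Adaptation, Le Cam deficiency, Pilot bandwidth, Residuals, Scale-space, Variance function

## 1 Introduction

Consider the regression model
$$Y_i=m(X_i)+e_i,\qquad e_i=v(X_i)^{1/2}\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
with covariates in $[0,1)^d$. The object of interest is the log-variance $s=\log v$, and the mean $m$ is a nuisance. We condition on the covariates and assume the following.

**(A.1)** The $\varepsilon_i$ are independent standard normal variables.

**(A.2)** $m\in\mathcal H^\alpha$ and $s\in\mathcal H^\beta$, where $\alpha,\beta>0$. Here $\mathcal H^\alpha$ is the Hölder ball of a fixed radius $L$: derivatives of order at most $\lceil\alpha\rceil-1$ are bounded by $L$, and those of that order are Hölder with exponent $\alpha+1-\lceil\alpha\rceil$ and constant $L$.

**(A.3)** For a fixed $\Lambda$, every dyadic cube of side $h$ with $nh^d\ge(\log n)^2$ contains between $nh^d/\Lambda$ and $\Lambda nh^d$ covariates.

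Regular grids satisfy (A.3). By Chernoff's bound, so do independent covariates with a density bounded away from zero and infinity, with probability tending to one.

Park and Huh (2013) carried the SiZer method of Chaudhuri and Marron (1999) over to $s$ by smoothing squared residuals. They observed spurious features for both very small and large pilot bandwidths, and therefore displayed maps for several pilots. Two questions follow. How completely can any method remove the mean? Can the data tell us which pilot to use?

Most earlier work treats one inferential task at a time. Hall and Carroll (1989) and Fan and Yao (1998) studied the effect of the mean on estimators of $v$. Wang et al. (2008) and Shen et al. (2020) found the minimax rates for $d=1$, which are unaffected by the mean once $\alpha\ge\beta/(4\beta+2)$. Under random design, a constant variance is estimable at the root-$n$ rate when $\alpha\ge d/4$; see Aronow and Lopatto (2026) and Dobriban et al. (2026), who also treat rougher means. Kotekal and Kundu (2025) obtained separation rates for testing homoscedasticity, and showed that tests cannot adapt to $\alpha$ where the mean determines the rate.

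The closest published result covering all tasks is that of Carter (2007). For an equispaced univariate design with $\alpha>3/4$ and $\beta>\max\{1,\alpha/(2\alpha-1)\}$, he proved that (1.1) is asymptotically equivalent to a pair of Gaussian processes. One of them is the known-mean limit of Grama and Nussbaum (1998), so the mean is asymptotically harmless under these conditions.

We measure its effect as follows. A *residual rule* $K$ is a possibly randomized map from $Y$ to a vector $\tilde e\in\mathbb R^n$. It may depend on the design and on the constants in (A.2) and (A.3). Put
$$\Delta(K;\mathcal M)=\sup_{m\in\mathcal M,\ s\in\mathcal H^\beta}\ \sup_A|P(\tilde e\in A)-P(e\in A)|,\qquad \delta_n=\inf_K\Delta(K;\mathcal H^\alpha).$$
Thus $\delta_n$ is the deficiency (Le Cam, 1986) of the responses relative to the true errors.

The first contribution of this article is the exact order of $\delta_n$ for all $\alpha$, $\beta$ and $d$. The second concerns $\alpha<3\beta/2$. If $4\alpha\beta>d(\beta+d)$, then over a range of pilots no rule improves on the trade-off achieved by a fixed pilot. If the inequality is reversed and $\delta_n\to0$, a data-driven pilot does improve on it.

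Several ingredients have precedents. Two-stage sample splitting is used by Nussbaum (1996), and Carter (2007) simulates coefficients with an estimated variance. Hiding simulated data by a symmetry, and the principle that losing a fraction $1/k$ of the information on $N$ parameters costs $\sqrt N/k$, come from sample amplification (Axelrod et al., 2022). We also use the moment matching of Wang et al. (2008), products of independent fits (Newey and Robins, 2018), truncation over pairs of resolutions (Robins et al., 2008), information density bounds (Verdú and Han, 1994), and standard mixture and quadratic-test calculations (Ingster and Suslina, 2003).

Section 2 gives the basic residuals and the results. Section 3 contains examples, and Section 4 discusses limitations. All proofs are in Section 5.

## 2 Residuals for a log-variance function

### 2.1 Construction of the residuals

Fix an integer $p\ge\max(\alpha,\beta)$. A *fit* with bandwidth $h$ is a least squares polynomial of degree $p$, computed separately on each dyadic cube of side $h$. Bandwidths are rounded down to powers of $1/2$.

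Number the observations so that those in any dyadic cube are consecutive. A *group* is a residue class of the indices modulo an integer not exceeding 10. The odd and even indices are the two *halves*. We write $v_i=v(X_i)$, and similarly for other functions.

Suppose that a preliminary estimate $\hat v$ is available; Lemma 1 provides one. On a given half, let $\Pi$ be the fit with pilot bandwidth $h_p$ and weights $1/\hat v_i$. Draw independent standard normal variables $\zeta_i$ and set
$$r=Y-\Pi Y+\Pi(\hat v^{1/2}\zeta),\qquad \tilde e_i=\pm|r_i|, \tag{2.1}$$
with independent fair signs. The simulated term replaces the degrees of freedom removed by the fit. The signs suppress the first-order effect of the bias and most of the remaining correlation.

The odd half is treated first, with $\hat v$ computed from the even responses. The even half is then treated with $\hat v$ computed from the odd residuals. Call this rule $K_{h_p}$.

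### 2.2 Statistical inference in scale-space

Define
$$a=n^{-\beta/(2\beta+d)},\qquad V(h)=\frac{a}{\sqrt n\,h^d},\qquad B(h)=\sqrt n\,h^{2\alpha},\qquad h_*=(a/n)^{1/(2\alpha+d)},$$
so that $V(h_*)=B(h_*)$. Throughout, $n$ is sufficiently large, and $c,C$ are positive constants that do not depend on $n$, $m$, $s$ or the particular design.

**Proposition 1** *Assume (A.1)–(A.3) and $\alpha>d/4$. If $nh_p^d\ge(\log n)^3$ and $nh_p^{2\alpha+d}\le1$, then*
$$\Delta(K_{h_p};\{0\})\le CV(h_p),\qquad \Delta(K_{h_p};\mathcal H^\alpha)\le C\{V(h_p)+B(h_p)\}.$$

The term $V$ is the price of a small pilot, and $B$ is the price of a large one.

Any probability statement about a SiZer map of the true errors holds for the map of $\tilde e$, up to this error. For example, let $d=1$ and let $w_i(x,h)$ be local linear slope weights. Then
$$\sum_iw_i(x,h)\log e_i^2-\sum_iw_i(x,h)s_i=\sum_iw_i(x,h)\log\varepsilon_i^2 .$$
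The right side has a known law as a process in $(x,h)$. It therefore yields exact simultaneous intervals for the smoothed slopes of $s$ over any collection of locations and bandwidths. Replacing $e$ by $\tilde e$ changes their joint coverage by at most $C\{V(h_p)+B(h_p)\}$.

### 2.3 Asymptotic results

Let
$$\rho_n=\begin{cases}\sqrt n\,(a/n)^{2\alpha/(2\alpha+d)},&\alpha\le3\beta/2,\\[3pt] \sqrt n\,\big\{n^{-6\alpha/(4\alpha+3d)}+a\,n^{-2\alpha/(2\alpha+d)}\big\},&\alpha>3\beta/2.\end{cases} \tag{2.2}$$

**Theorem 1** *Assume (A.1)–(A.3). For all $\alpha,\beta>0$ and $d\ge1$,*
$$c\min(1,\rho_n)\le\delta_n\le C\min(1,\rho_n),$$
*and $\delta_n\to1$ if $\rho_n\to\infty$. If $d/4<\alpha\le3\beta/2$, the rule $K_{h_*}$ attains the upper bound.*

*Moreover, there are a prior on $\mathcal H^\alpha\times\mathcal H^\beta$ and a $[0,1]$-valued loss, not involving $m$, for which the Bayes risk based on $Y$ exceeds that based on $e$ by at least $c\min(1,\rho_n)$.*

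The last statement shows that the loss of information affects all methods, whether or not they form residuals. Solving $\rho_n\asymp1$ gives
$$\alpha^*=\begin{cases}d^2/(8\beta+2d),&\beta\le d/12,\\ 3d/8,&d/12\le\beta\le d/4,\\ d(2\beta+d)/(8\beta+2d),&\beta\ge d/4.\end{cases}$$
Hence $\delta_n\to0$ exactly when $\alpha>\alpha^*$. Note that $\alpha^*>d/4$ for every $\beta$.

The optimal pilot $h_*$ depends on the smoothness of the mean. One would like to enlarge it when the data suggest that the mean is smoother. Theorem 2 shows when this can be done.

**Theorem 2** *Assume (A.1)–(A.3) and $\alpha^*<\alpha<3\beta/2$.*

(i) *Suppose $4\alpha\beta>d(\beta+d)$. Fix $\epsilon>0$ and let*
$$h_*\le h\le n^{-\epsilon}\min\{n^{-1/(2\beta+d)},\,n^{-2/(4\alpha+d)}\}. \tag{2.3}$$
*Every rule with $\Delta(K;\{0\})\le cV(h)$ has $\Delta(K;\mathcal H^\alpha)\ge cB(h)$. In particular, if $\Delta(K_n;\{0\})=o(\delta_n)$, then $\Delta(K_n;\mathcal H^\alpha)/\delta_n\to\infty$.*

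(ii) *Suppose $4\alpha\beta<d(\beta+d)$. For each $\alpha'>\alpha$ there is a rule with*
$$\Delta(K;\mathcal H^\alpha)\le C\delta_n\quad\text{and}\quad\Delta(K;\mathcal H^{\alpha'})\le Cn^{-c}\delta_n.$$

**Remark** In case (i), for small $\epsilon$, the endpoints of (2.3) differ by a power of $n$. By Proposition 1, $K_h$ attains the pair of orders $(V(h),B(h))$. Thus every fixed pilot in this range lies on the optimal trade-off curve, up to constants.

## 3 Examples

The table evaluates Theorems 1 and 2. The last column says whether the order can be improved at smoother means without losing the optimal worst-case order.

| $d$ | $\alpha$ | $\beta$ | Order of $\delta_n$ | Improvement possible |
|---|---|---|---|---|
| 1 | 2 | 2 | $n^{-31/50}$ | no |
| 3 | 2 | 2 | $n^{-23/98}$ | no |
| 4 | 2 | 2 | $n^{-1/8}$ | yes |
| 5 | 2 | 2 | $n^{-7/162}$ | yes |
| 6 | 2 | 2 | $\delta_n\to1$ | not covered |
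| 4 | 2 | 1 | $n^{-1/10}$ | not covered |
| 1 | 2 | 1/4 | $n^{-7/15}$ | not covered |

In the first row, $h_*=n^{-7/25}$ is smaller than the bandwidth $n^{-1/5}$ that is optimal for estimating the mean. In the fifth row, some decisions about the variance succeed with probability tending to one from the errors, and to zero from the responses, although $\alpha>d/4$. The last two rows illustrate the two terms in the second line of (2.2).

## 4 Discussion

The three terms in (2.2) have distinct causes. In the first, oscillations of the mean imitate variance inside each cell on which $s$ can be resolved. The second is the same effect when the cells have shrunk to the scale of those oscillations. In the third, uncertainty about a coarse feature of the mean blurs many fine features of the variance at once.

The boundary in Theorem 2 is where $h_*$ crosses $n^{-2/(4\alpha+d)}$, the finest scale at which an $\alpha$-Hölder mean has detectable energy. In case (i), the mean can distort variance inference at scales where the data cannot reveal it. This gives some support to Park and Huh's practice of inspecting several pilots.

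The results require normal errors and known smoothness bounds, and the pilots tend to zero. We obtain orders but not sharp constants, and we have not studied finite-sample performance. Theorem 2 leaves open the equality $4\alpha\beta=d(\beta+d)$ and the range $\alpha\ge3\beta/2$.

## 5 Appendix

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The distance $H$ dominates total variation and does not increase under randomized maps. Its square is convex, subadditive over products, and bounded by the Kullback–Leibler and $\chi^2$ divergences. For joint laws with a common marginal, $H^2$ is the average of its conditional values.

For vectors $b$ and $v$, $\mathcal N(b,v)$ denotes independent normal coordinates with these means and variances, and $|\mathcal N(b,v)|$ is the law of their absolute values. The norm $\|\cdot\|_q$ is the $L^q$ norm of a random variable, and constants may depend on $q$. Since $\rho_n\ge1/n$, errors of order $n^{-2}$ in total variation are negligible.

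### 5.1 Preparatory results

Take a group and a dyadic cube $J$ of side $h$, with $k=nh^d\ge(\log n)^3$. A polynomial $g$ of degree $p$ satisfies $|g|\ge\frac12\sup_J|g|$ on some dyadic subcube of side at least $ch$. By (A.3), the sum of $g(X_i)^2$ over the group in $J$ is therefore at least $ck\sup_Jg^2$.

Consequently, for weights bounded above and below, orthonormal polynomials are bounded by $Ck^{-1/2}$. The fit at $x\in J$ thus has the form $\sum_i\omega_i(x)Y_i$, where
$$|\omega_i(x)|\le C/k,\qquad \Big|\sum_i\omega_i(x)m_i-m(x)\Big|\le Ch^\alpha. \tag{5.1}$$
The second bound follows from the first, polynomial reproduction and Taylor's theorem.

**Lemma 1** *If $\alpha>d/4$, either half yields an estimator $\hat v$ with values in $[e^{-L},e^L]$ such that $\sup_x\|\hat v(x)-v(x)\|_q\le Ca$ for every $q\ge2$.*

**Proof.** Split the half into three groups. From the first two, compute fits $\hat m$ and $\hat m'$ on small cubes with $k\asymp(\log n)^3$. On the third, put $T_i=(Y_i-\hat m_i)(Y_i-\hat m_i')$. Fit the $T_i$ with bandwidth $n^{-1/(2\beta+d)}$, and truncate the result to $[e^{-L},e^L]$. The weights $\omega_i$ of this last fit are $O(a^2)$.

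Let $b=m-\hat m$ and $b'=m-\hat m'$. By (5.1) and $\alpha>d/4$,
$$|ET_i-v_i|=|Eb_i\,Eb_i'|\le Cn^{-1/2}\le Ca,\qquad Eb_i^2+Eb_i'^2\le C/k.$$
So the untruncated estimator has bias $O(a)$.

In a small cube, $\sum\omega_i\{e_i^2+e_i(b_i+b_i')\}$ has uncorrelated terms and variance $O(a^4k)$. The sum $\sum\omega_ib_ib_i'$ has second moment $O(a^4)$. There are $O(a^{-2}/k)$ independent small cubes involved, so the variance is $O(a^2)$.

Finally, a polynomial $T$ of degree two in normal variables satisfies $\|T\|_q\le(q-1)\|T\|_2$ (Janson, 1997, Chapter 5). Truncation does not increase the error. ■

Let $\phi_{b,\Sigma}$ be a normal density and $\phi=\phi_{0,I}$. For symmetric matrices $E_1,E_2$ of norm less than one, Gaussian integration gives
$$\int\frac{\phi_{b_1,I+E_1}\phi_{b_2,I+E_2}}{\phi}=\frac{\exp\{b_1^Tb_2+\frac12b_1^TE_2b_1+\frac12w^T(I-E_1E_2)^{-1}E_1w\}}{\det(I-E_1E_2)^{1/2}}, \tag{5.2}$$
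where $w=b_2+E_2b_1$.

**Lemma 2** *Let $U$ have a fixed number of columns and $k$ rows $U_i$, with $\sum_i|U_i|^4\le C/k$. Let $p_{\gamma,\Gamma}$ be the density obtained from $\phi_{U\gamma,I+U\Gamma U^T}$ by randomizing all signs, where $\Gamma$ is symmetric. There is a constant $t_0>0$ such that*
$$H^2(p_{\gamma,\Gamma},p_{\gamma_0,0})\le Ct^2/k$$
*whenever $|\gamma_0|\le1$ and $|\gamma-\gamma_0|+\|\Gamma\|\le t\le t_0$.*

**Proof.** Put $\gamma_z=\gamma_0+z(\gamma-\gamma_0)/t$, $\Gamma_z=z\Gamma/t$, $p_z=p_{\gamma_z,\Gamma_z}$ and $\Psi(z,z')=\int p_zp_{z'}/\phi$. Let $D$ be a diagonal matrix of fair signs. Then $\Psi$ is the expectation of (5.2) with
$$b_1=U\gamma_z,\quad E_1=U\Gamma_zU^T,\quad b_2=DU\gamma_{z'},\quad E_2=DU\Gamma_{z'}U^TD.$$

The matrix $R=U^TDU$ is bounded, has mean zero, and satisfies $E\|R\|_F^2\le C/k$. With $\Xi=I-\Gamma_zR\Gamma_{z'}R$ and $y=R\gamma_{z'}+R\Gamma_{z'}R\gamma_z$, expression (5.2) equals
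$$(\det\Xi)^{-1/2}\exp\{\gamma_z^TR\gamma_{z'}+\tfrac12\gamma_z^TR\Gamma_{z'}R\gamma_z+\tfrac12y^T\Xi^{-1}\Gamma_zy\}.$$
For small $t_0$ this is holomorphic on $|z|,|z'|\le2t_0$, where it equals $1+\gamma_z^TR\gamma_{z'}+O(\|R\|_F^2)$. Hence $|\Psi-1|\le C/k$ there. Cauchy's estimate for $\partial_z\partial_{z'}\Psi$ gives
$$\int(p_t-p_0)^2/\phi=\Psi(t,t)-\Psi(t,0)-\Psi(0,t)+\Psi(0,0)\le Ct^2/k.$$
The lemma follows because $p_0\ge e^{-|U\gamma_0|^2/2}\phi\ge c\phi$. ■

**Lemma 3** *Fix $\hat v$ with values in $[e^{-L},e^L]$. Apply (2.1) to a group in a cube $J$ of side $h$, where $k=nh^d\ge(\log n)^3$ and $kh^{2\alpha}\le1$. Put $b^\circ=m-\Pi m$ and $a_J^4=k^{-1}\sum_{X_i\in J}(\hat v_i-v_i)^4$. Then*
$$H^2\big(\mathcal L(\Pi Y,|r|),\ \mathcal L(\Pi Y)\otimes|\mathcal N(b^\circ,v)|\big)\le C(a_J^2/k+e^{-c/a_J^2}).$$

**Proof.** Let $T=\operatorname{diag}(v_i/\hat v_i)^{1/2}$ and $G=T^2-I$. Let the columns of $F$ be an orthonormal basis for the vectors $(g(X_i)/\hat v_i^{1/2})_i$, with $g$ a polynomial of degree at most $p$. Put $A=FF^T$. Then
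$$r/\sqrt v=b^\circ/\sqrt v+T^{-1}\{(I-A)T\varepsilon+A\zeta\}.$$
The fit $\Pi Y$ is an invertible affine function of $\xi=F^TT\varepsilon$, whose covariance $\Omega$ has eigenvalues in $[c,C]$. The covariance of $r/\sqrt v$, and its covariance with $\xi$, are
$$I+T^{-1}(AGA-AG-GA)T^{-1}\quad\text{and}\quad T^{-1}(I-A)GF. \tag{5.3}$$

If $a_J=0$, the two laws in the lemma coincide. Otherwise set
$$U=[\,b^\circ/\sqrt v,\ \ T^{-1}F,\ \ T^{-1}GF/a_J\,].$$
The entries of $F$ and $b^\circ$ are $O(k^{-1/2})$. Hence $U$ satisfies the condition of Lemma 2, and $\|F^TGF\|\le Ca_J$. The matrices (5.3) can therefore be written as $I+U\Gamma_1U^T$ and $U\Theta$, with $\|\Gamma_1\|+\|\Theta\|\le Ca_J$.

Let $\gamma_0$ be the first unit vector. Given $\xi$, the vector $r/\sqrt v$ is normal with mean $U(\gamma_0+\Theta\Omega^{-1}\xi)$ and covariance $I+U(\Gamma_1-\Theta\Omega^{-1}\Theta^T)U^T$. Since $a_J$ is bounded, Lemma 2 applies with $t=Ca_J(1+|\xi|)$ unless $t>t_0$. That event has probability at most $Ce^{-c/a_J^2}$. Averaging over $\xi$ completes the proof. ■

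### 5.2 Derivation of the upper bounds

#### 5.2.1 Proof of Proposition 1

The $\chi^2$ divergence of $|\mathcal N(b_i^\circ,v_i)|$ from $|\mathcal N(0,v_i)|$ is $\cosh\{(b_i^\circ)^2/v_i\}-1\le C(b_i^\circ)^4$. Lemma 1 gives $Ea_J^q\le Ca^q$ for every $q$, and so $Ee^{-c/a_J^2}\le Ca^2/n$.

Condition on the other half, apply Lemma 3, and then average. On each cube this gives
$$E\,H^2\big(\mathcal L(\Pi Y,\tilde e),\ \mathcal L(\Pi Y)\otimes\mathcal L(e)\big)\le C\Big\{a^2/k+E\sum_{i}(b_i^\circ)^4\Big\}. \tag{5.4}$$
The sum over the $n/k$ cubes is at most $C\{V(h_p)^2+B(h_p)^2\}$. The second term is absent if $m=0$.

Thus $(\tilde e_{\rm odd},Y_{\rm even})$ is within the asserted distance of $(e_{\rm odd},Y_{\rm even})$. The second pass is a randomized map of this pair, so we may analyze it as if its input were the latter pair. Lemma 1 applies to $e_{\rm odd}$, which is a sample with mean zero, and the same bound holds again. The triangle inequality finishes the proof. ■

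For $\alpha>d/4$, the bandwidth $h_*$ meets the conditions of Proposition 1. This proves the upper bound in Theorem 1 when $d/4<\alpha\le3\beta/2$. For $\alpha\le d/4$ we have $\rho_n\to\infty$, and the upper bound is trivial.

#### 5.2.2 A multiscale correction

Now let $\alpha>\max(d/4,3\beta/2)$. We use a coarser pilot and estimate its squared error. The estimate relies mainly on the signs of the residuals, which will be discarded anyway.

Let $h_0$ be the largest dyadic number with $nh_0^{2\alpha+d}\le1$. Put $h_j=2^{-j}h_0$ and $k_j=nh_j^d$. Choose $\ell$ so that $\kappa=k_\ell\asymp n^{4\alpha/(4\alpha+3d)}$. For $0\le j\le\ell$, set $j^*=\ell+\lfloor3(\ell-j)/2\rfloor$. Then
$$h_0^{2\alpha}\asymp k_0^{-1},\qquad h_\ell^{4\alpha}\asymp\kappa^{-3},\qquad h_jh_{j^*}\asymp h_\ell^2\,2^{-(\ell-j)/2},\qquad k_j^2k_{j^*}\asymp\kappa^3\,2^{d(\ell-j)/2}. \tag{5.5}$$
The smallest of the $k_{j^*}$ is $k_{\min}\asymp\kappa^{5/2}k_0^{-3/2}$. It is at least $n^c$, because $5(4\alpha+2d)>3(4\alpha+3d)$. Also, (5.5) gives $k_0^2k_{\min}\ge c\kappa^3$.

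Fix $\hat v$, a cube $J$ of side $h_0$, and a weighted fit $\Pi$ on $J$ as in Lemma 3. Let $b$ differ from $m$ on $J$ by a polynomial of degree at most $p$. Assume $|b|\le\lambda k_0^{-1/2}$, where $1\le\lambda\le k_0^{1/4}$. A *correction* acts on independent variables at distinct observations in $J$:

- Two *source* groups carry $r_l\sim\mathcal N(b_l,w_l)$, with $c\le w_l\le C$.
- Each *target* point carries $y_i\sim\mathcal N(f_i,v_i)$. It is either *plain*, with $f_i=b_i$, or *projected*, with $f_i=(b-\Pi b)_i$.

Fit the first source group with bandwidth $h_j$. Define the vector $\hat f_j$ by evaluating this fit at the plain targets, and its image under $I-\Pi$ at the projected targets. Define $\hat f_j'$ in the same way from the second source group. With $\hat f_{-1}=\hat f_{-1}'=0$ and coordinatewise products, set
$$\hat c=\sum_{j=0}^{\ell}\big\{(\hat f_j-\hat f_{j-1})\hat f'_{j^*}+(\hat f'_j-\hat f'_{j-1})\hat f_{j^*}\big\}-\hat f_\ell\hat f'_\ell. \tag{5.6}$$
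Let $\tilde c$ be $\hat c$ truncated to $[-k_0^{-1/2},k_0^{-1/2}]$. The corrected targets are $\tilde y_i=(1-\tilde c_i/\hat v_i)^{1/2}y_i$.

**Lemma 4** *In this setting,*
$$H^2\big(\mathcal L(\tilde y,|r|),\ \mathcal N(f,v-f^2)\otimes\mathcal L(|r|)\big)\le C\lambda^C(a_J^2/k_0+k_0/\kappa^3).$$

**Proof.** The symbol $\lesssim$ hides a factor $C\lambda^C$. Let $E_*$ be expectation given $|r|$. Write $i\sim_jl$ if $X_i$ and $X_l$ lie in the same cube of side $h_j$.

*Step 1: the fits.* By (5.1), $\hat f_{j,i}=\sum_l\omega_{il}r_l$ with $|\omega_{il}|\le C(1\{i\sim_jl\}/k_j+1/k_0)$. The second term accounts for $\Pi$. Hence
$$\sum_l|\omega_{il}|\le C,\qquad \sum_l|\omega_{il}\omega_{i'l}|\le C\big(1\{i\sim_ji'\}/k_j+1/k_0\big).$$
We also have $|E\hat f_{j,i}-f_i|\le Ch_j^\alpha$ and $\|\hat f_{j,i}\|_q\lesssim k_j^{-1/2}$.

Given $|r|$, the $r_l$ are independent, with variances at most $r_l^2$ and means $|r_l|\tanh(b_l|r_l|/w_l)$. These means are independent variables with $L^q$ norms $\lesssim k_0^{-1/2}$. Therefore
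$$\|E_*\hat f_{j,i}\|_q\lesssim k_0^{-1/2},\qquad \|E_*\hat f_{j,i}-E\hat f_{j,i}\|_2\lesssim(k_0k_j)^{-1/2}, \tag{5.7}$$
$$\|E_*(\hat f_{j,i}\hat f_{j,i'})\|_2\lesssim1\{i\sim_ji'\}/k_j+1/k_0. \tag{5.8}$$
The same bounds hold for the primed fits. The two families are independent, both unconditionally and given $|r|$.

*Step 2: moments of the correction.* We have $|E\hat f_{j,i}-E\hat f_{j-1,i}|\lesssim h_j^\alpha$, including for $j=0$. Telescoping (5.6) and using (5.5) gives
$$|E\hat c_i-f_i^2|\lesssim|E\hat f_{\ell,i}-f_i|\,|E\hat f'_{\ell,i}-f_i|+\sum_j(h_jh_{j^*})^\alpha\lesssim\kappa^{-3/2}.$$
By (5.7), $\|E_*\hat c_i-E\hat c_i\|_2\lesssim\sum_jk_0^{-1}k_{j^*}^{-1/2}\lesssim\kappa^{-3/2}$. Thus
$$\|E_*\hat c_i-f_i^2\|_2\lesssim\kappa^{-3/2},\qquad \|\hat c_i\|_q\lesssim\sum_j(k_jk_{j^*})^{-1/2}\lesssim(k_0k_{\min})^{-1/2}. \tag{5.9}$$

For a vector-valued function $g$ of $r$, let $\|g\|_\star=(E\|E_*gg^T\|_F^2)^{1/4}$. Given $|r|$, the quantity $\|E_*gg^T\|_F^{1/2}$ is the Schatten 4-norm of a matrix. Its columns are the values of $g$ at the sign patterns, multiplied by the square roots of their probabilities. Hence $\|\cdot\|_\star$ satisfies the triangle inequality. Also, $\|g\|_\star^4\le E|g|^4$.

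For $j\le j'$, (5.8) gives
$$\|\hat f_j\hat f'_{j'}\|_\star^4\lesssim\sum_{i,i'}\Big(\frac{1\{i\sim_ji'\}}{k_j^2}+\frac1{k_0^2}\Big)\Big(\frac{1\{i\sim_{j'}i'\}}{k_{j'}^2}+\frac1{k_0^2}\Big)\lesssim\frac{k_0}{k_j^2k_{j'}}.$$
By (5.5), the resulting bounds for the terms of (5.6) form a geometric series, so
$$\|\hat c\|_\star^4\lesssim k_0/\kappa^3. \tag{5.10}$$

Finally, $|\tilde c_i-\hat c_i|\le|\hat c_i|(k_0^{1/2}|\hat c_i|)^q$. Since $k_{\min}\ge n^c$, a large fixed $q$ gives $\|\tilde c_i-\hat c_i\|_4\lesssim n^{-2}$. So (5.9) and (5.10) also hold for $\tilde c$.

*Step 3: the mixture.* Given $r$, the $\tilde y_i$ are independent normal variables. Replacing their means by $f_i$ has Kullback–Leibler cost at most
$$C\sum_if_i^2E\tilde c_i^2\lesssim(k_0k_{\min})^{-1}\lesssim k_0/\kappa^3.$$
Their variances are $(v_i-f_i^2)(1+z_i)$, where
$$z_i=\frac{f_i^2(1-v_i/\hat v_i)+(v_i/\hat v_i)(f_i^2-\tilde c_i)}{v_i-f_i^2},\qquad |z_i|\le Ck_0^{-1/2}.$$

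Let $z^\dagger$ be an independent copy of $z$ given $|r|$. By (5.2), the conditional $\chi^2$ divergence from $\mathcal N(f,v-f^2)$ is $E_*\prod_i(1-z_iz_i^\dagger)^{-1/2}-1$. Since $|z^Tz^\dagger|\le C$, this is at most
$$\tfrac12|E_*z|^2+C\|E_*zz^T\|_F^2+C\sum_iE_*z_i^4.$$
Now $\|E_*zz^T\|_F\le|E_*z|^2+\|\operatorname{Cov}_*z\|_F$ and $\|\operatorname{Cov}_*z\|_F\le C\|E_*\tilde c\tilde c^T\|_F$. We use $H^2\le2$ when $|E_*z|>1$. It follows that the average conditional $H^2$ is at most
$$C\Big\{E|E_*z|^2+\|\tilde c\|_\star^4+\sum_iEz_i^4\Big\}.$$
Apply (5.9), (5.10) and $\sum_if_i^4(\hat v_i-v_i)^2\lesssim a_J^2/k_0$. ■

**Proof of the remaining upper bound in Theorem 1.** Split the current half into five groups $G_0,\dots,G_4$. In each cube $J$ of side $h_0$, proceed as follows.

1. On $G_0$, compute $\hat m=\Pi Y$ and the vector $r$ of (2.1). On the other groups, put $r_i=Y_i-\hat m_i$.
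2. Correct $G_3$ and $G_4$ as plain targets, with sources $G_1$ and $G_2$.
3. With the corrected $G_3$ and $G_4$ as sources, correct $G_1$ and $G_2$ as plain targets and $G_0$ as projected targets.
4. Randomize all signs.

The output depends on $G_0$ only through $\hat m$ and $|r|$. At the cost given in Lemma 3, we may therefore assume that $r\sim\mathcal N(b^\circ,v)$ on $G_0$, independently of $\hat m$.

Condition on $\hat m$ and put $b=m-\hat m$, so that $b^\circ=b-\Pi b$. By (5.1), $\lambda=1+k_0^{1/2}\sup_J|b|$ has bounded moments of every order. The event $\lambda>k_0^{1/4}$ thus has probability $O(n^{-5})$ and can be ignored.

By Lemma 4, we may assume after step 2 that $G_3$ and $G_4$ carry $\mathcal N(b,v-b^2)$ variables, independent of the absolute values on the other groups. The output depends on those other groups only through their absolute values. So Lemma 4 applies again to step 3, with $w=v-b^2$. Up to the stated errors, the absolute values in $J$ then have the law $|\mathcal N(f,v-f^2)|$.

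Put $x=f_i/\sqrt{v_i}$. By (5.2), the $\chi^2$ divergence of the $i$th coordinate from $|\mathcal N(0,v_i)|$ is
$$\tfrac12\sum_{\pm}(1-x^4)^{-1/2}\exp\{\pm x^2-x^4+O(x^6)\}-1=O(x^6).$$
These terms sum over $J$ to at most $C\lambda^6k_0^{-2}\le C\lambda^6k_0/\kappa^3$.

Average over $\hat m$ and $\hat v$, and sum over the $n/k_0$ cubes. This gives
$$EH^2\le C(na^2/k_0^2+n/\kappa^3)\le C\rho_n^2.$$
The two halves are combined as in Section 5.2.1. ■

### 5.3 Proof of the lower bound in Theorem 1

We may assume $\alpha>d/4$. Otherwise $\mathcal H^\alpha$ contains a Hölder ball with exponent in $(d/4,\alpha^*)$, for which $\rho_n\to\infty$ as well.

Fix a smooth function $0\le\psi\le1$, supported inside the unit cube and equal to one on $[1/4,3/4]^d$. Let $\psi_I$ be its rescaling to a cube $I$. Divide $[0,1)^d$ into $N=\eta^{-d}$ dyadic *cells* of side $\eta\ge cn^{-1/(2\beta+d)}$. Put
$$M=n/N,\qquad u=c_1M^{-1/2},\qquad s_\theta=u\sum_I\theta_I\psi_I,$$
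with $\theta$ uniform on $\{\pm1\}^N$. For small $c_1$, we have $s_\theta\in\mathcal H^\beta$, and the two laws $P_I^\pm$ of the errors in a cell are within $1/4$ in total variation.

The variable $\iota=\log\{2^NP(\theta\mid e)\}$ is a sum of $N$ independent terms $\iota_I$. Each satisfies $\iota_I\le\log2$ and $Ee^{-\iota_I}=1$. Hence $\operatorname{Var}\iota\le CN$.

**Lemma 5** *Let $(\theta^l,W_l,U_l)$, $l=1,\dots,\nu$, be independent triples, where the $\theta^l$ partition the coordinates of $\theta$. Assume that the posterior of $\theta$ given $(W,U)$ is $P(\cdot\mid e)$. Put*
$$j_l=\log\{p(U_l\mid W_l,\theta^l)/p(U_l\mid W_l)\}.$$
*Suppose that $P(|j_l|\ge t)\ge c_0$ and $Ej_l\le C_0t^2$ for all $l$, where $0<t\le1$ and $c_0,C_0$ are positive constants.*

*Then, for some $[0,1]$-valued loss in $\theta$, the Bayes risk based on $W$ exceeds that based on $e$ by at least $c\min(1,\nu t^2/\sqrt N)$. If $\nu t^2/\sqrt N\to\infty$, the loss can be chosen so that the difference tends to one.*

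**Proof.** Given $\gamma$, let an action be a set $S\subset\{\pm1\}^N$ with $|S|\le2^Ne^{-\gamma}$. Take the loss
$$\tfrac12\big(1\{\theta\notin S\}+e^\gamma2^{-N}|S|\big).$$
Let $\pi_l$ be $2^N$ times the posterior given $(W,U_{l+1},\dots,U_\nu)$. By Bayes' formula, $\iota_l=\log\pi_l(\theta)$ equals $\iota-j_1-\dots-j_l$. The Bayes action is $\{\pi_l>e^\gamma\}$, with risk
$$R_l(\gamma)=2^{-N-1}\sum_\vartheta E\min\{\pi_l(\vartheta),e^\gamma\}.$$

For $z\ne y$ we have the identity
$$\min(y,z)-\min(x,z)+1\{y<z\}(x-y)=|x-z|\,1\{z\text{ lies between }x\text{ and }y\}.$$
Apply it with $x=\pi_{l-1}(\vartheta)$, $y=\pi_l(\vartheta)$ and $z=e^\gamma$. The linear term has mean zero, because $\pi_l$ is a conditional expectation of $\pi_{l-1}$. For almost every $\gamma$ we obtain
$$R_l(\gamma)-R_{l-1}(\gamma)=\tfrac12E\big[|1-e^{\gamma-\iota_{l-1}}|\,1\{\gamma\text{ lies between }\iota_{l-1}\text{ and }\iota_{l-1}-j_l\}\big]. \tag{5.11}$$

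Since $Ee^{-j_l}=1$, the negative part of any partial sum of the $j_l$ has mean at most one. Thus $E|\iota_{l-1}-E\iota|\le C(\sqrt N+\nu t^2)$. Let $w$ be a sufficiently large multiple of $\sqrt N+\nu t^2$. Then the event
$$\{|j_l|\ge t,\ |\iota_{l-1}-E\iota|\le w\}$$
has probability at least $c_0/2$. The integral of (5.11) over $|\gamma-E\iota|\le w+1$ is therefore at least $ct^2$. Summing over $l$ shows that $R_\nu(\gamma)-R_0(\gamma)\ge c\nu t^2/w$ for some $\gamma$. This is the first claim.

For the second claim, note that
$$1-Ee^{-j_l/2}=\tfrac12E(1-e^{-j_l/2})^2\ge c't^2.$$
With $g=c'\nu t^2$, Markov's inequality gives $P(\sum_lj_l\le g)\le e^{-g/2}$. Take $\gamma=E\iota-g/3$, keep the same actions, and use the loss $1\{\theta\notin S\}$.

The set $\{\pi_0>e^\gamma\}$ misses $\theta$ with probability at most $CN/g^2$. Any action based on $W$ covers $\theta$ with probability at most
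$$P(\iota_\nu>\gamma-g/3)+e^{-g/3}\le CN/g^2+e^{-g/2}+e^{-g/3}.$$
Both bounds tend to zero. ■

If a prior is supported on $\mathcal H^\alpha\times\mathcal H^\beta$, a gap between the Bayes risks based on $Y$ and on $e$ is a lower bound for $\delta_n$. Indeed, the Bayes rule for $e$ can be applied to any residuals.

#### 5.3.1 A mean that imitates variance

Let $h\le\eta/4$ be dyadic, and suppose that
$$k=nh^d\ge n^c,\qquad cM^{-1/2}\le kh^{2\alpha}\le n^{-c}. \tag{5.12}$$
The central cube of a cell $I$, on which $\psi_I=1$, consists of $r\asymp M/k$ cubes $J$ of side $h$. Put $g_J=\psi_J/\{\sum_i\psi_J(X_i)^2\}^{1/2}$.

Let $U_I$ collect the coordinates of $e$ along these $r$ orthonormal vectors. Let $W_I$ be the remaining component of the errors in $I$. Given $\theta_I$, we have $U_I\sim\mathcal N(0,e^{\theta_Iu}I_r)$, independently of $W_I$.

We verify the conditions of Lemma 5 with $\nu=N$ and $t=cu\sqrt r$. The density $p(U_I\mid W_I)$ minimizes the average Kullback–Leibler divergence from $p(U_I\mid W_I,\theta_I)$. Comparison with $\mathcal N(0,I_r)$ therefore gives $Ej_I\le Cru^2$.

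At fixed $e$, the values of $j_I$ for $\theta_I=\pm1$ differ by $\sinh(u)|U_I|^2-ru$. For small $c$, every interval of length $c\sqrt r$ has $\chi_r^2$ probability at most $1/4$, uniformly in $r\ge1$. So this difference has modulus at least $2t$ on a set of $P_I^+$ measure at least $3/4$. That set has $P_I^+\wedge P_I^-$ measure at least $1/2$, whence $P(|j_I|\ge t)\ge1/4$. Lemma 5 gives a gap of at least
$$c\min(1,\sqrt N/k). \tag{5.13}$$

Now consider the random mean
$$m_\tau=\sqrt\tau\sum_{I:\,\theta_I=-1}\ \sum_{J}\omega_Jg_J, \tag{5.14}$$
where the inner sum is over the $r$ cubes of $I$ and the $\omega_J$ are independent standard normal variables. At $\tau=\tau_1=2\sinh u$, the coordinates of $Y$ along the $g_J$ are $\mathcal N(0,e^u)$ variables independent of $(\theta,W)$. Hence $Y$ carries exactly the information in $W$.

To stay within $\mathcal H^\alpha$, replace the $\omega_J$ by bounded variables with the same first $2q-1$ moments, as provided by Gauss–Hermite quadrature. Then $m_\tau\in\mathcal H^\alpha$ for
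$$0\le\tau\le\tau_2=c_2kh^{2\alpha}.$$
Taylor expansion of the normal density in $L^1$ shows that the replacement changes the law of $Y$ given $\theta$ by at most $Cn\tau^q$ in total variation. Choose $q$ so that this is at most $n^{-2}$ on $[0,\tau_2]$. Then choose $c_2$, and finally choose $c_1$ so that $\tau_1\le\tau_2$.

Take $\beta'=\max(\beta,2\alpha/3)$ and $\eta\asymp n^{-1/(2\beta'+d)}$, so that $M^{-1/2}\asymp\eta^{\beta'}$. Since $2\alpha\le3\beta'$, we can choose $h\le\eta/4$ with $kh^{2\alpha}\asymp M^{-1/2}$. Condition (5.12) holds because $\alpha>d/4$, and
$$\sqrt N/k\asymp\sqrt n\,(M^{-1/2}/n)^{2\alpha/(2\alpha+d)}.$$
This has the order of $\rho_n$ if $\alpha\le3\beta/2$, and of $\sqrt n\,n^{-6\alpha/(4\alpha+3d)}$ otherwise.

#### 5.3.2 A coarse mean that blurs fine variance features

Let $\alpha>3\beta/2$ and $\eta\asymp n^{-1/(2\beta+d)}$. Then $u\asymp a$, $N\asymp na^2$ and $\eta=o(h_0)$. On each cube $J$ of side $h_0$, take $m=U_Jg$, where $g=ch_0^\alpha\psi_J$ and the $U_J$ are independent fair signs. For small $c$, this mean belongs to $\mathcal H^\alpha$, and $\sum_ig_i^2\asymp1$.

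Let $W_J$ be the responses in $J$, and drop the index $J$. We have
$$\log p(U\mid W,\theta)=-\log(1+e^{-2Ux_\theta}),\qquad x_\theta=\sum_ig_iY_ie^{-s_\theta(X_i)}. \tag{5.15}$$
The Kullback–Leibler divergence between Bernoulli laws is at most one eighth of the squared difference of their log-odds. Comparison with $s=0$ gives
$$Ej\le\tfrac12E\Big(x_\theta-\sum_ig_iY_i\Big)^2\le Cu^2.$$

Draw $\theta'$ from $P(\cdot\mid e)$, independently of $(\theta,U)$ given $e$. Then
$$x_{\theta'}-x_\theta=\sum_{I\subset J}(\theta_I-\theta_I')y_I,\qquad y_I=\sum_ig_i\sinh\{u\psi_I(X_i)\}Y_i.$$
Given $U$, the summands are independent and symmetric. Put $\sigma_I^2=\sum_ig_i^2\sinh^2\{u\psi_I(X_i)\}$. By (A.3), $\sum_I\sigma_I^2\asymp u^2$.

The fourth moment of the $I$th summand is at most $C\sigma_I^4$. Its second moment is at least
$$2\int y_I^2\,d(P_I^+\wedge P_I^-)\ge c\sigma_I^2.$$
Here we used that $y_I$ is normal under $P_I^+$ with variance at least $\sigma_I^2$, and that $P_I^\pm$ are within $1/4$ in total variation. The Paley–Zygmund inequality gives $P(|x_\theta-x_{\theta'}|\ge cu)\ge c$.

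Since $Ex_\theta^2\le C$, this event retains probability at least $c/2$ when we also require $|x_\theta|,|x_{\theta'}|\le C$ for a large $C$. On that range, the derivative of (5.15) in $x_\theta$ is bounded away from zero. So the values of $j$ at $\theta$ and $\theta'$ differ by at least $cu$ with probability bounded below. These two values have the same law, so $P(|j|\ge t)\ge c$ for some $t\asymp a$.

Lemma 5 now applies with $\nu=n/k_0$, and
$$\nu t^2/\sqrt N\asymp\sqrt n\,a/k_0\asymp\sqrt n\,a\,n^{-2\alpha/(2\alpha+d)}.$$
Together with Section 5.3.1, this accounts for every term in (2.2). The last assertion of Lemma 5 gives $\delta_n\to1$ when $\rho_n\to\infty$. ■

### 5.4 Proof of Theorem 2

Direct calculation shows that $nh_*^{2\alpha+d/2}$ is a negative power of $n$ in case (i) and a positive power in case (ii). By Theorem 1, $\delta_n\asymp V(h_*)=B(h_*)\to0$.

**Proof of (i).** Use Section 5.3.1 with $\eta\asymp n^{-1/(2\beta+d)}$ and the given $h$. Condition (2.3) implies (5.12) and $\tau_2\le n^{-c}h^{d/2}$. The gap (5.13) is at least $c_3V(h)$.

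Let $R_e$ be the Bayes risk based on $e$ for the loss in Lemma 5. Let $R(\tau)$ be the average risk obtained by applying the corresponding Bayes rule to the output of $K$, when the mean is (5.14) with normal $\omega_J$. Then
$$|R(0)-R_e|\le\Delta(K;\{0\}),\qquad R(\tau_1)-R_e\ge c_3V(h),$$
$$\sup_{0\le\tau\le\tau_2}|R(\tau)-R_e|\le\Delta(K;\mathcal H^\alpha)+n^{-2}.$$

Given $\theta$, the likelihood ratio of $\tau$ against $0$ is a product of at most $h^{-d}$ independent factors
$$(1+z)^{-1/2}\exp\{z\xi^2/(2+2z)\},\qquad z=\tau e^u,\quad\xi\sim\mathcal N(0,1).$$
For complex $|z|<1/2$, each factor has second absolute moment $(1-|z|^2)^{-1/2}$. Thus $R$ extends to a holomorphic function bounded by 2 on $|\tau|\le ch^{d/2}$. Since $\tau_2\le n^{-c}h^{d/2}$, it is within $n^{-2}$ on $[0,\tau_2]$ of its Taylor polynomial $g$ of a fixed degree $q$.

Markov's inequality for polynomials states that $\sup|g'|\le2q^2\tau_2^{-1}\sup|g-R_e|$ on this interval. Consequently,
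$$c_3V(h)-\Delta(K;\{0\})-2n^{-2}\le2q^2\frac{\tau_1}{\tau_2}\big\{\Delta(K;\mathcal H^\alpha)+2n^{-2}\big\}.$$
We have $V(h)\ge1/n$ and $V(h)\tau_2/\tau_1\asymp B(h)$. So $\Delta(K;\{0\})\le c_3V(h)/2$ implies $\Delta(K;\mathcal H^\alpha)\ge cB(h)$.

For the last assertion, fix a small $\epsilon$ and take $h=Ah_*$ with a constant $A\ge1$. This gives $\liminf_n\Delta(K_n;\mathcal H^\alpha)/\delta_n\ge cA^{2\alpha}$, and $A$ is arbitrary. ■

**Proof of (ii).** Take $p\ge\max(\alpha',\beta)$. Let $w\asymp n^\epsilon$ be a power of two, and put $h_+=wh_*$ and $h_-=h_*/w$. For small $\epsilon$, both bandwidths satisfy the conditions of Proposition 1, and
$$h_+^{2\alpha'}=o(h_-^{2\alpha}),\qquad w^{6d}n^{-1}h_*^{-d/2}\le n^{-c}h_-^{2\alpha}. \tag{5.16}$$

*The rule.* Split the current half into two groups. Select each cube $I$ of side $h_+$ independently with probability $w^{-4d}$. In the selected cubes, apply (2.1) to each group with bandwidth $h_-$, and call the two fits $\hat m$ and $\hat m'$. Let $Q_I$ be the projection in $L^2(I)$ onto the orthogonal complement of the polynomials of degree at most $p$. Set
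$$S=w^{4d}\sum_{I\text{ selected}}\langle Q_I\hat m,Q_I\hat m'\rangle_{L^2(I)}.$$
In the other cubes, apply (2.1) with bandwidth $h_+$ if $S\le h_-^{2\alpha}$, and with $h_*$ otherwise.

*The selected cubes.* By (5.4), the residuals in these cubes can be replaced by true errors independent of the fits, and hence of $S$. The cost in $H^2$ is at most
$$Cw^{-4d}\{V(h_-)^2+B(h_-)^2\}\le Cw^{-2d}\delta_n^2.$$
Given $\hat v$ and the selection, the data in the other cubes are independent of those in the selected cubes. So (5.4) applies to them conditionally on the chosen bandwidth.

*Concentration of $S$.* Given $\hat v$, the statistic $S$ is a sum of $h_+^{-d}$ independent terms. By (5.1), each has $L^q$ norm at most
$$Cw^{4d}h_+^d\{h_+^{2\alpha}+(nh_-^d)^{-1}\}\le Cw^{6d}/n.$$
The Marcinkiewicz–Zygmund inequality and (5.16) give $\|S-ES\|_q\le Cn^{-c}h_-^{2\alpha}$ for every $q$, with $c$ independent of $q$. Hence $|S-ES|\le h_-^{2\alpha}/2$ except with probability $n^{-2}$.

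*Smoother means.* If $m\in\mathcal H^{\alpha'}$, then $|ES|\le Ch_+^{2\alpha'}$. So $h_+$ is chosen except with probability $n^{-2}$. The error in the unselected cubes is at most
$$C\{V(h_+)+\sqrt n\,h_+^{2\alpha'}\}\le C(w^{-d}+w^{-2\alpha})\delta_n.$$

*General means.* Let $m\in\mathcal H^\alpha$, and let $g=Q_Im$ on each $I$. By (5.1),
$$ES\ge\tfrac12\int g^2-Ch_-^{2\alpha}.$$
If $\int g^2>C_1h_-^{2\alpha}$ for a large constant $C_1$, then $h_*$ is chosen except with probability $n^{-2}$. The error is then $O(\delta_n)$.

Suppose instead that $\int g^2\le C_1h_-^{2\alpha}$. On each cube $J$ of side $h_-$, the function $g$ is within $Ch_-^\alpha$ of a polynomial. Hence $\sup_Jg^2\le C(h_-^{-d}\int_Jg^2+h_-^{2\alpha})$, and so $\sum_ig_i^2\le Cnh_-^{2\alpha}$.

At bandwidth $h_+$, the bias is $b^\circ=g-\Pi g$. It satisfies $|b^\circ|\le Ch_+^\alpha$ and, by least squares, $\sum_i(b_i^\circ)^2\le C\sum_ig_i^2$. Therefore
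$$\sum_i(b_i^\circ)^4\le Cnh_+^{2\alpha}h_-^{2\alpha}\le CB(h_*)^2.$$
By (5.4), either choice of bandwidth now has error $O(\delta_n)$. Combining the two halves as in Section 5.2.1 completes the proof. ■
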